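# Collective Robustness Without Receptive Fields: Certifying Any Classifier from Its Average Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Collective robustness certificates bound how many of a classifier's $N$ predictions an adversary can change with one perturbed input. Certificates that model the adversary's budget allocation rely on locality, which edge insertions can destroy. We show that for random $n$-bit inputs, locality can be replaced by an average-case quantity. This is the *sensitivity* $\mathcal E$, the summed mean-square effect on the predictions of resampling one step of the data-generating process.

Given black-box access to any classifier and to the autoregressive conditionals of any full-support data distribution, we construct a polynomial-time input purifier. With probability 0.99 over the clean input and a public seed, it leaves that input unchanged, and every attack changes at most
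$$O\Big(\sqrt{(\mathcal E+1)\,\big(r\log(2n/r)+\ell+\log^2(2nN)\big)}\Big)$$
predictions. Here $r$ is the number of flipped bits and $\ell\ge0$ is the drop in log-likelihood.

If running time is ignored, $\ell$ can be replaced by $r\log(2nN)$ for every distribution, with a bound in expectation. That bound is worst-case optimal up to a constant factor. Query-efficient algorithms cannot avoid $\ell$.

As an application, take a random graph with independent edges of known probabilities and $O(N)$ expected edges. Suppose that deleting a random edge changes $O(1)$ predictions in mean square. Then, whatever the architecture, $o(N/\log N)$ adversarial insertions and deletions change $o(N)$ purified predictions in expectation.

## 1 Introduction

A node classifier makes many predictions from one graph, so an adversary has to attack all of them with the same perturbation. Schuchardt et al. (2021) turned this observation into the first collective robustness certificate. If each prediction has a small receptive field, the adversary must divide its budget and can reach only a few of them.

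Their certificate uses the union of all receptive fields that the adversary can bring about. As they point out, this union is the whole graph once edges may be inserted, even for a two-layer network. The certificate then gains nothing over certifying each node separately. The same happens for any architecture that reads its entire input.

Later work relaxes locality in several ways. Localized smoothing (Schuchardt et al., 2023) allows global dependence, but needs a prior choice of which inputs matter to which outputs. Lai et al. (2024) handle node injection by exploiting message passing. Center smoothing (Kumar & Goldstein, 2021) needs no structure, but its radius is that of a single smoothed prediction.

We ask whether a classifier needs any such structure. A quantity that can be measured for every model is its response to one *random* change, as in the average sensitivity of Varma & Yoshida (2021). By itself this says nothing about attacks. Take uniform bits, and a model that switches all $N$ outputs when the first $\lceil2\log_2N\rceil$ bits equal one. It has sensitivity at most one, yet logarithmically many flips control all its predictions.

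We prove that this gap can be closed by preprocessing the input. The classifier itself is neither modified nor inspected. The price is a model of the clean data, and a guarantee that holds for most clean inputs instead of for each given one. Marginal guarantees have also been used by Zargarbashi et al. (2026), there to make an existing certificate cheaper.

Purification with an autoregressive model was proposed as an empirical defense by Song et al. (2018) and broken by Athalye et al. (2018). Provable black-box repair is known for nearly Fourier-heavy or polynomial targets (Goldwasser et al., 2025), and for single-output classifiers with small boundary under Gaussian data (Lange et al., 2026). For uniform bits, Friedgut's (1998) theorem approximates low-sensitivity maps by local ones (see also Austin, 2013). The resulting receptive fields are exponential in the sensitivity, and sparse edge bits are not covered.

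Our proof builds on three known ideas:

- Martingales built from couplings of conditional laws come from Marton (1996) and Chazottes et al. (2007). Warnke (2016) studies concentration under typical rather than worst-case differences.
- Steering an input bit by bit with estimated conditional expectations was developed as an *attack* by Mahloujifar & Mahmoody (2019) and Etesami et al. (2020).
- The Hellinger-affinity martingale goes back to Kakutani (1948).

Two steps are new here. One is a score of a *single* input that controls its prediction distance to every nearby low-score input. The other is a steering rule that never aborts, and whose cost in changed predictions has exponential tails. Such tails are needed to cover exponentially many attacks in polynomial time.

Our certificate:

- Applies to every classifier and every full-support distribution on binary inputs, in polynomial time given the conditionals, against an unbounded adversary who knows the purifier's randomness (Theorem 1).
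- Certifies nearly linearly many edge *insertions* on sparse random graphs with known independent edges, from stability under a single random *deletion* (Corollary 2).
- Determines, up to a constant factor, the worst-case collective robustness that a given sensitivity guarantees, and has a likelihood term that no query-efficient method can avoid (Corollary 1 and Theorem 2).

## 2 Preliminaries

**Data and models.** We list the attribute and adjacency bits of an input in a fixed order as $x\in\{0,1\}^n$. A classifier $f$ maps $x$ to $N$ labels. Let
$$d(x,x')=|\{j: f_j(x)\ne f_j(x')\}|.$$
Our upper bounds use only that $d$ is a computable pseudometric bounded by $N$. They therefore also cover a subset of target nodes, or a pipeline that trains on the perturbed graph with a fixed seed.

The clean input $X$ has distribution $\mu$. For a prefix $v$ of length $i-1$, let
$$p(v)=\Pr[X_i=1\mid X_{<i}=v],\qquad \sigma^2(v)=p(v)(1-p(v)).$$
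On prefixes of probability zero, $p$ is arbitrary. We count arithmetic on reals, uniform samples, and calls to $f$ or $p$ as single steps. Logarithms are natural unless marked otherwise.

**Collective threat model.** The adversary sees $X$ and all of the defender's randomness, and submits an input $y$. The defender outputs $f(R(y))$ for a purifier $R$, so $d(X,R(y))$ predictions are changed. With $r=|x\oplus y|$ flipped bits and $\mu$ of full support, define
$$\operatorname{cost}(x,y)=\rho(r)+\log^+\frac{\mu(x)}{\mu(y)},\qquad \rho(r)=r\log\frac{15n}{r},\quad\rho(0)=0.$$
The function $\rho$ is increasing on $[0,n]$. We call the second term the *likelihood drop*. Local budgets and limits on attacker-controlled nodes only shrink the set of attacks, so our bounds remain valid under them.

**Sensitivity.** For $U\in[0,1)^n$, the completion $G(v,U)$ extends a prefix $v$ to a full input. Each further bit $j$ is set to $\mathbf 1[U_j<p(\text{current prefix})]$. For uniform $U$ and prefixes of equal length, put
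$$D(v,v')=\mathbb E_U\,d\big(G(v,U),G(v',U)\big),\qquad a(v)=D(v0,v1).$$
For each length, $D$ is a pseudometric. It vanishes at length $0$ and equals $d$ at length $n$. The influence $a(v)$ is the expected number of predictions that depend on the next bit, when the rest of the input is generated with shared randomness. The **sensitivity** of $f$ under $\mu$ is
$$\mathcal E=\mathbb E\sum_{i=1}^n\sigma^2(X_{<i})\,a(X_{<i})^2 .$$
It involves no maximum over inputs, and it has an unbiased estimator that calls $f$ four times (Appendix C).

## 3 Purification of perturbed inputs

**Score.** Draw and store $O(n^3N^2)$ uniform vectors $U$. For any prefix $v$, estimate $a(v)$ by its empirical mean over these vectors, add $2/n$, and round up to a number of the form $2^j$, $j\in\mathbb Z$. Call the result $A(v)$. The *score* of an input is
$$V(x)=\sum_{i=1}^n\big|x_i-p(x_{<i})\big|\,A(x_{<i})^2 .$$

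**Threshold.** Let $\Phi(v)=\mathbb E_UV(G(v,U))$ be the expected final score after prefix $v$. Let $\hat\Phi(v)$ be its empirical version over $O(n^5N^4)$ further stored vectors. All these functions are evaluated on demand. For a tolerance $\delta\in(0,1]$, set
$$T=2\big(\hat\Phi(\emptyset)+1\big)/\delta,\qquad K=2\log_2^2(16nN).$$
We say that preprocessing *succeeds* if, for all prefixes, the estimate of $a$ is within $1/n$ and that of $\Phi$ is within $1/(2n)$.

**Purifier.** Assume that $\mu$ has full support, and draw a public uniform seed $\omega\in[0,1)^n$. An input $y$ *raises an alarm* at step $i$ if $\hat\Phi(y_{\le i})>T$. Let $\tau$ be the first such step, or $\infty$ if there is none.

We build $z=R(y)$ from left to right. At step $i$, let $q_i=p(y_{<i})$ and $s_i=p(z_{<i})$, and define
$$W_i=\begin{cases}q_i\,\omega_i,&y_i=1,\\ q_i+(1-q_i)\,\omega_i,&y_i=0,\end{cases}\qquad b_i=\mathbf 1[W_i<s_i].$$
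Thus $W_i$ is a uniform variable that could have generated $y_i$. The *proposal* $b_i$ is the bit that it generates after the purified prefix.

1. If $i<\tau$, set $z_i=y_i$, which equals $b_i$.
2. If $i=\tau$, choose $z_i$ to minimize $\hat\Phi(z_{<i}z_i)$.
3. If $i>\tau$, let $g_i=\hat\Phi(z_{<i}1)-\hat\Phi(z_{<i}0)$. If $|g_i|\le1/n$, set $z_i=b_i$. Otherwise:
   - Let $\gamma_i$ be the power of two with $\gamma_i/2<|g_i|\le\gamma_i$. The *class* of the step is $(A(z_{<i}),\gamma_i)$. Each class has an account, initially $0$. Let $Q$ be the account of this class.
   - If $Q-(b_i-s_i)g_i/\gamma_i\ge0$, set $z_i=b_i$. If not, set $z_i=1-b_i$, which we call a *correction*.
   - Replace $Q$ by $Q-(z_i-s_i)g_i/\gamma_i$.

The accounts stop the expected score from drifting upward. Keeping separate accounts ensures that influential bits are never changed to compensate for uninfluential ones.

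**Lemma 1.** *Preprocessing succeeds with probability at least $1-2^{-n}$. If it succeeds, then:*

1. *$2\le T\le(32\mathcal E+75)/\delta$ and $\mathbb EV(X)\le T$.*
2. *There are at most $K$ classes.*
3. *$X$ raises no alarm with probability at least $1-\delta$. In that case $R(X)=X$ and $V(X)\le T$.*
4. *$V(R(y))\le T+2$ for every $y$ and every seed.*

The proof is in Appendix A.

## 4 Collective certificate

**Naïve argument.** One would like to walk from $X$ to $R(y)$ one bit at a time and add up the influences. This fails because the intermediate inputs are atypical, and nothing is known about $f$ there. We instead compare the two inputs through their random completions, so that only the scores of the two endpoints appear.

**Certificate for distributions with full support.**

**Theorem 1.** *Let $f$ be any classifier, let $\mu$ have full support, and suppose that preprocessing succeeded. For every $u\ge0$, with probability at least $1-e^{-u}$ over $X\sim\mu$ and $\omega$, all $y\in\{0,1\}^n$ simultaneously satisfy*
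$$d\big(X,R(y)\big)\le\Big(62+9\,\frac{V(X)}T\Big)\sqrt{T\,\big(\operatorname{cost}(X,y)+K+u\big)}.\tag{1}$$
*In particular, with probability at least $1-\delta-e^{-u}$, we have $R(X)=X$ and (1) holds with prefactor $71$.*

The proof is in Appendix B. For a fixed pattern of flips, it follows the distance $D(X_{\le i},z_{\le i})$ as $i$ grows. This distance is a martingale up to three effects: the adversary's flips, the purifier's corrections, and the change that earlier flips cause in later conditionals. The last effect is controlled by the likelihood drop, which is why no mixing or independence assumption is needed.

**Certificate for arbitrary distributions.** Adding a negligible amount of noise to $\mu$ bounds the likelihood drop of every attack. Let $\mu'$ be the law of $X$ after each bit is flipped independently with probability $1/(8n^3N^2)$.

**Corollary 1.** *For every distribution $\mu$ on $\{0,1\}^n$ and every classifier $f$, there is a map $R$ such that for all $1\le r\le n$,*
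$$\mathbb E\max_{|y\oplus X|\le r}d\big(X,R(y)\big)=O\Big(\sqrt{(\mathcal E+1)\,\big(r+\log(2nN)\big)\log(2nN)}\Big).$$
*The implied constant is absolute. Given the conditionals of $\mu'$, the polynomial-time purifier for $\mu'$ attains this bound on average over its seed, provided preprocessing succeeds.*

**Certificate for edge insertions.** Suppose the bits are independent with known probabilities, which may be unequal and arbitrarily small. Let $m>0$ be the expected number of ones, and let
$$\beta^2=\frac1m\,\mathbb E\sum_{i:X_i=1}d(X,X-e_i)^2 .$$
This is the mean-square effect of deleting one random edge or attribute.

**Corollary 2.** *For independent bits, $\mathcal E\le m\beta^2$, and the bound of Corollary 1 is attained in polynomial time. In particular, let $n=N^{O(1)}$, $m=O(N)$ and $r\ge\log N$. Then $r$ adversarial insertions and deletions change, in expectation, at most*
$$O\big((1+\beta)\sqrt{Nr\log N}\big)$$
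*purified predictions. This is $o(N)$ whenever $r=o\big(N/((1+\beta)^2\log N)\big)$.*

The classifier may have any depth and may read the whole graph. Its influences may also be large: $\beta=N^{0.49}$ still allows polynomially many attacked edges.

The budget $N/\beta^2$ is optimal up to the logarithm. Take $N$ uniform bits, and copy each of the first $r$ to $N/r$ outputs. Then $\beta^2=N/r$, and zeroing these $r$ bits makes any defense err on $N/2$ outputs on average.

**Learned data models.** The exponential tail in Theorem 1 lets $\mu$ be only a model of the data.

**Corollary 3.** *Build the purifier from a full-support model $\mu$, suppose that preprocessing succeeded, and draw $X$ from another distribution $\nu$. For $u>0$, inequality (1) holds for all $y$ with probability at least $1-(\mathrm{KL}(\nu\|\mu)+\log2)/u$.*

A likelihood filter makes the cost explicit. Suppose $\log\mu(X)\in[\lambda,\lambda+\Delta]$, and reject inputs with $\log\mu(y)<\lambda$. Then $X$ is not rejected, and every attack on $r$ bits that is not rejected has cost at most $\rho(r)+\Delta$. The probabilities of this interval and of an alarm can both be estimated on clean held-out data.

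**Tightness.** The following lower bounds apply to all defenses, including those that do not purify the input.

**Theorem 2.** *Let $r,L\ge1$ be integers.*

*(a) There are a distribution on $n=r(2^L+32L^3)$ bits and a classifier $f$ with $N\le34rL^3$ outputs such that every possibly randomized classifier $F$ satisfies*
$$\mathbb E\max_{|y\oplus X|\le r}\big|\{j:F_j(y)\ne f_j(X)\}\big|\ \ge\ \tfrac1{14}\sqrt{(\mathcal E+1)\,r\log(n/r)}.$$

*(b) Consider any randomized algorithm that makes at most $2^{r-1}$ calls to $f$ and $p$ in total, including preprocessing. There are a full-support distribution on $n=r+32r^2L^3$ bits, a classifier $f$ with $N\le2n$ outputs, and an attack on at most $r$ bits with expected likelihood drop at most $L/2+1$, such that the algorithm's output differs from $f(X)$ in at least $\frac1{13}\sqrt{(\mathcal E+1)L}$ positions in expectation.*

For $L\le r\le2^L$, both $\log(2nN)$ and $\log(n/r)$ are $\Theta(L)$ in part (a). Corollary 1 is then tight up to a constant, including its logarithm.

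In part (b), take $L=r^2$. Every algorithm with polynomially many calls then misses the bound of Corollary 1 by a factor $\Omega(\sqrt{r/\log r})$. So the likelihood term in Theorem 1 is a real computational obstacle. The proof is in Appendix D.

**Time complexity.** One evaluation of $R$ uses $O(n)$ values of $\hat\Phi$. This amounts to $O(n^{10}N^6)$ calls to $f$ and polynomially many further steps. The time does not depend on $r$, and one purifier serves all budgets.

**Limitations.** The constants and the polynomial are far too large for practice, and we report no experiments. The guarantee is marginal and needs a model of the data. Some dependence on $\mu$ is unavoidable, because every classifier has $\mathcal E=0$ under every point mass.

The bound is vacuous when $\mathcal E$ is of order $N^2$. This happens, for example, if a few early bits reveal a global variable on which most predictions depend. For models with small fixed receptive fields, the certificate of Schuchardt et al. (2021) holds per input and can be much stronger.

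## 5 Conclusion

On random binary inputs, collective robustness does not require a local architecture. Low sensitivity to one random change suffices, once the input is purified with a model of the data. For every classifier and distribution, $r$ adversarial flips can be limited to $\tilde O(\sqrt{(\mathcal E+1)r})$ changed predictions in expectation, and this rate is optimal in the worst case. It is attained in polynomial time when the conditionals are available and attacks lower the log-likelihood by $\tilde O(r)$. Finding a practical purifier with the same guarantee remains open.

## A Proof of Lemma 1

We have $d\le N$, hence $A\le8N$ and $0\le V\le64nN^2$. There are fewer than $2^{n+1}$ prefixes. Hoeffding's inequality and a union bound, applied to the two independent batches in turn, give success probability at least $1-2^{-n}$. Assume success from now on. Then
$$\max\{a(v),1/n\}\le A(v)\le2a(v)+6/n .$$

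**Item 1.** Since $\mathbb E\big[|X_i-p(X_{<i})|\,\big|\,X_{<i}\big]=2\sigma^2(X_{<i})$ and $\sigma^2\le1/4$,
$$\mathbb EV(X)\le2\,\mathbb E\sum_i\sigma^2(X_{<i})\big(8a(X_{<i})^2+72/n^2\big)\le16\mathcal E+36 .$$
Also $|\hat\Phi(\emptyset)-\mathbb EV(X)|\le1/2$. This gives the bounds on $T$, and $\mathbb EV(X)\le\delta T/2$.

**Item 2.** The number $A$ is a power of two in $[1/n,8N]$, so it takes at most $\log_2(16nN)$ values. The number $\gamma_i$ is a power of two in $[1/n,128nN^2]$, so it takes at most $2\log_2(16nN)$ values.

**Item 3.** The process $\Phi(X_{\le i})$ is a nonnegative martingale, and an alarm requires it to exceed $T-1/2$. By Doob's maximal inequality, this has probability at most $\mathbb EV(X)/(T-1/2)\le\delta$. Any input $y$ that raises no alarm has $R(y)=y$ and $V(y)=\hat\Phi(y)\le T$.

**Item 4.** It remains to treat $\tau\le n$. We have $\hat\Phi(z_{<\tau})\le T$, and $\Phi(z_{<\tau})$ is a convex combination of its two continuations. Step $\tau$ therefore gives
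$$\Phi(z_{\le\tau})\le\Phi(z_{<\tau})+1/n\le T+3/(2n).$$
For $i>\tau$,
$$\Phi(z_{\le i})-\Phi(z_{<i})=(z_i-s_i)\big(\Phi(z_{<i}1)-\Phi(z_{<i}0)\big)\le(z_i-s_i)g_i+1/n .$$

Accounts remain nonnegative. Indeed, a correction occurs only if $(b_i-s_i)g_i>0$, and then $(1-b_i-s_i)g_i<0$. The terms $(z_i-s_i)g_i$ of a class $(\alpha,\gamma)$ sum to $-\gamma$ times its final account, which is at most $0$. A step without a class has $(z_i-s_i)g_i\le1/n$. Hence
$$V(z)=\Phi(z)\le T+\frac3{2n}+\frac{2(n-1)}n\le T+2.\qquad\square$$

## B Proof of Theorem 1

### B.1 A fixed pattern of flips

Fix $w\in\{0,1\}^n$ with $|w|=r$, and a level $h>0$. We first take the *submitted* input $y$ to have law $\mu$, independently of $\omega$. Set $x=y\oplus w$ and $z=R(y)$. Section B.2 transfers the result to $x\sim\mu$.

Let $\mathbb E_{i-1}$ denote conditioning on $(y_{<i},\omega_{<i})$. Under this conditioning, $W_i$ is uniform on $[0,1)$ and $y_i=\mathbf 1[W_i<q_i]$. The event $\{i>\tau\}$, the accounts, and the following quantities are determined before step $i$:
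$$p_i=p(x_{<i}),\quad q_i,\quad s_i,\quad g_i,\quad A_i=A(x_{<i}),\quad B_i=A(z_{<i}).$$
Write $\sigma_i^2=p_i(1-p_i)$ and $\varsigma_i^2=s_i(1-s_i)$. Since $\sigma_i^2\le\min(p_i,1-p_i)\le|x_i-p_i|$, and likewise for $z$,
$$\sum_i\sigma_i^2A_i^2\le V(x),\qquad\sum_i\varsigma_i^2B_i^2\le V(z).\tag{2}$$

Define reference bits
$$\tilde x_i=\begin{cases}\mathbf 1[W_i<p_i],&A_i\le h,\\ \mathbf 1[p_i>1/2],&A_i>h,\end{cases}\qquad\tilde z_i=\begin{cases}b_i,&B_i\le h,\\ \mathbf 1[s_i>1/2],&B_i>h.\end{cases}$$
Put $\Gamma_i=D(x_{<i}\tilde x_i,\,z_{<i}\tilde z_i)$ and $\xi_i=\Gamma_i-\mathbb E_{i-1}\Gamma_i$, and let
$$S_1=\sum_i\xi_i,\qquad S_2=\sum_{i:\,w_i=0,\ A_i\le h}A_i\mathbf 1[x_i\ne\tilde x_i],\qquad S_3=\sum_{i>\tau:\ B_i\le h}B_i\mathbf 1[z_i\ne b_i].$$

**Lemma 2.** *For every $y$ and $\omega$,*
$$d(x,z)\le\frac{3\,(V(x)+V(z))}h+(r+1)h+S_1+S_2+S_3 .$$

**Proof.** By the triangle inequality for $D$, changing the last bit of the first argument changes $D$ by at most $A_i$. For the second argument the bound is $B_i$. Hence
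$$D(x_{\le i},z_{\le i})\le\Gamma_i+A_i\mathbf 1[x_i\ne\tilde x_i]+B_i\mathbf 1[z_i\ne\tilde z_i].$$
The definition of $D$ gives
$$\mathbb E_{i-1}D\big(x_{<i}\mathbf 1[W_i<p_i],\ z_{<i}\mathbf 1[W_i<s_i]\big)=D(x_{<i},z_{<i}).$$
Replacing these two bits by the reference bits yields
$$\mathbb E_{i-1}\Gamma_i\le D(x_{<i},z_{<i})+A_i\min(p_i,1-p_i)\mathbf 1[A_i>h]+B_i\min(s_i,1-s_i)\mathbf 1[B_i>h].$$
Combine the first and third displays and sum over $i$. The terms $D$ telescope to $d(x,z)$, and the $\xi_i$ sum to $S_1$.

If $A_i>h$, then $\mathbf 1[x_i\ne\tilde x_i]\le2|x_i-p_i|$ and $\min(p_i,1-p_i)\le|x_i-p_i|$. The two terms containing $A_i$ then sum to at most $3|x_i-p_i|A_i^2/h$. These steps contribute at most $3V(x)/h$ in total. In the same way, the steps with $B_i>h$ contribute at most $3V(z)/h$.

Among the steps with $A_i\le h$, those with $w_i=1$ contribute at most $rh$, and the others contribute $S_2$. Among the steps with $B_i\le h$, those before $\tau$ contribute nothing, step $\tau$ contributes at most $h$, and the others contribute $S_3$. $\square$

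Next define
$$H_i^2=1-\sqrt{p_iq_i}-\sqrt{(1-p_i)(1-q_i)},\qquad\mathcal H=\sum_{i:\,w_i=0}H_i^2,\qquad\ell=\log\frac{\mu(x)}{\mu(y)} .$$
In this appendix $\ell$ may be negative.

**Lemma 3.** *For $y\sim\mu$, each of the following variables satisfies $\mathbb Ee^{Z_j}\le1$:*
$$Z_1=\frac{S_1}{2h}-\frac{V(x)+V(z)}{2h^2},\qquad Z_2=\frac{S_2}h-\frac{4V(x)}{h^2}-8\mathcal H,$$
$$Z_3=\frac{S_3}{6h}-\frac{V(z)}{h^2}-K,\qquad Z_4=\mathcal H+\frac\ell2 .$$

**Proof.** We use $e^t\le1+t+t^2$ for $|t|\le1$. In each case we bound one step conditionally, which produces a nonnegative supermartingale.

*The variable $Z_1$.* Let primes denote a conditionally independent copy of step $i$. Then
$$|\Gamma_i-\Gamma_i'|\le A_i\mathbf 1[\tilde x_i\ne\tilde x_i']+B_i\mathbf 1[\tilde z_i\ne\tilde z_i'].$$
A reference bit is constant when its influence exceeds $h$, so $|\xi_i|\le2h$. Moreover,
$$\mathbb E_{i-1}\xi_i^2=\tfrac12\mathbb E_{i-1}(\Gamma_i-\Gamma_i')^2\le2\sigma_i^2A_i^2+2\varsigma_i^2B_i^2 .$$
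Thus
$$\mathbb E_{i-1}e^{\xi_i/(2h)}\le\exp\big((\sigma_i^2A_i^2+\varsigma_i^2B_i^2)/(2h^2)\big).$$
Iterating and using (2) gives the claim.

*The variable $Z_2$.* We first show that
$$|p_i-q_i|\le4\sigma_iH_i+2H_i^2 .$$
By symmetry assume $p_i\le1/2$, so that $\sqrt{p_i}\le\sqrt2\,\sigma_i$. The number $\epsilon=|\sqrt{p_i}-\sqrt{q_i}|$ is at most $\sqrt2H_i$. The inequality follows from $|p_i-q_i|\le\epsilon(2\sqrt{p_i}+\epsilon)$.

Now let $w_i=0$ and $A_i\le h$. Then $x_i=\mathbf 1[W_i<q_i]$, so $x_i\ne\tilde x_i$ has conditional probability $|p_i-q_i|$. Since $e^t\le1+2t$ on $[0,1]$,
$$\log\mathbb E_{i-1}e^{A_i\mathbf 1[x_i\ne\tilde x_i]/h}\le\frac{2A_i}h|p_i-q_i|\le\frac{8\sigma_iA_iH_i}h+4H_i^2\le\frac{4\sigma_i^2A_i^2}{h^2}+8H_i^2 .$$
Iterate and use (2).

*The variable $Z_3$.* To a class $(\alpha,\gamma)$ with $\alpha\le h$ and account $Q$, assign the potential
$$\psi(Q)=1+e^{-\theta Q},\qquad\theta=\alpha/h\le1 .$$
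Let $\Psi_i$ be the product of these potentials after step $i$. Then $\Psi_i\ge1$ and $\Psi_0\le2^K$.

Consider a step $i>\tau$ in such a class, so that $\theta=B_i/h$. The variable $\zeta=(b_i-s_i)g_i/\gamma_i$ has conditional mean zero, satisfies $|\zeta|\le1$, and has conditional variance at most $\varsigma_i^2$. For the tentative account $Q'=Q-\zeta$,
$$\mathbb E_{i-1}\psi(Q')\le\psi(Q)\,(1+\theta^2\varsigma_i^2).$$

Without a correction, the new account is $Q'$. With a correction, $Q'<0$ and $(b_i-s_i)g_i>0$, so the new account is $Q'+|g_i|/\gamma_i\ge Q'+1/2$. In that case $e^{-\theta Q'}\ge1$, and therefore
$$\frac{\psi(Q'+1/2)}{\psi(Q')}\le\frac{1+e^{-\theta/2}}2\le1-\frac{3\theta}{16}\le e^{-\theta/6}.$$
As $\psi$ is decreasing, in both cases
$$\psi(\text{new account})\,e^{\theta\mathbf 1[z_i\ne b_i]/6}\le\psi(Q').$$

All other steps change neither $\Psi$ nor $S_3$. Writing $S_{3,i}$ for the partial sums of $S_3$, the process
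$$\Psi_i\exp\Big(\frac{S_{3,i}}{6h}-\sum_{j\le i}\frac{\varsigma_j^2B_j^2}{h^2}\Big)$$
is therefore a supermartingale. The claim follows from $\Psi_n\ge1$, $\Psi_0\le e^K$ and (2).

*The variable $Z_4$.* The quantity $e^{\ell/2}$ is the product of the factors $\sqrt{\mu(x_i\mid x_{<i})/\mu(y_i\mid y_{<i})}$. The $i$-th factor has conditional mean
$$\sum_{c\in\{0,1\}}\sqrt{\mu(c\oplus w_i\mid x_{<i})\,\mu(c\mid y_{<i})}.$$
If $w_i=0$, this equals $1-H_i^2\le e^{-H_i^2}$. If $w_i=1$, it is at most $1$ by Cauchy–Schwarz. Iterating proves the claim. $\square$

### B.2 All attacks at once

For fixed $(w,h)$, each $Z_j$ is a function of $(y,\omega)$. Now let $x=X\sim\mu$ and $y=X\oplus w$. Lemma 3 gives
$$\mathbb E\,e^{Z_j-\ell}=\sum_y\mu(y\oplus w)\,\frac{\mu(y)}{\mu(y\oplus w)}\,\mathbb E_\omega e^{Z_j(y,\omega)}\le1 .$$
Hence $\Pr[Z_j>\ell+t]\le e^{-t}$ for every $t$.

For each pattern $w$ and each integer $k\ge0$, use the parameters
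$$\Lambda=u+K+\rho(|w|)+k,\qquad h=\sqrt{T/\Lambda},\qquad t=u+3+\rho(|w|)+k .$$
Since $\binom nr\le(en/r)^r$, we have $\sum_we^{-\rho(|w|)}\le\sum_{r\ge0}(e/15)^r<1.23$. A union bound over $j$, $w$ and $k$ shows that all the inequalities $Z_j\le\ell+t$ hold, except with probability at most
$$4\cdot1.23\cdot\frac{e^{-u-3}}{1-e^{-1}}\le e^{-u}.$$

Assume that they all hold. Given any $y$, take $w=X\oplus y$ and $k=\lceil\max(\ell,0)\rceil$. Since $K\ge32$, we have $t\le\Lambda$, and also $\ell\le k\le\Lambda$. Thus $Z_1,Z_2,Z_3\le2\Lambda$, and
$$\mathcal H=Z_4-\ell/2\le t+\ell/2\le2\Lambda .$$
Solving for the three sums and using $K\le\Lambda$ gives
$$S_1\le4h\Lambda+\frac{V(X)+V(z)}h,\qquad S_2\le18h\Lambda+\frac{4V(X)}h,\qquad S_3\le18h\Lambda+\frac{6V(z)}h .$$

We also have $r+1\le\Lambda$ and $h\Lambda=T/h=\sqrt{T\Lambda}$. By Lemma 1, $V(z)\le T+2\le2T$. Lemma 2 now yields
$$d(X,z)\le41h\Lambda+\frac{8V(X)+10V(z)}h\le\Big(61+8\,\frac{V(X)}T\Big)\sqrt{T\Lambda}.$$
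Finally,
$$\Lambda\le\operatorname{cost}(X,y)+K+u+1\le\tfrac{33}{32}\big(\operatorname{cost}(X,y)+K+u\big).$$
This proves (1). The last sentence of the theorem follows from item 3 of Lemma 1. $\square$

## C Proofs of the corollaries

**An identity for the sensitivity.** Write $G(U)=G(\emptyset,U)$. For a coordinate $i$, build four uniform vectors as follows:

- All four share their first $i-1$ entries.
- $U$ and $\tilde U$ share one value in position $i$. $U'$ and $\tilde U'$ share an independent value there.
- $U$ and $U'$ share one suffix after position $i$. $\tilde U$ and $\tilde U'$ share an independent suffix.

Given the generated prefix $v$, the two values in position $i$ produce different bits with probability $2\sigma^2(v)$. In that case the two distances below are conditionally independent with mean $a(v)$. Otherwise both are zero. Hence
$$\mathcal E=\frac12\sum_{i=1}^n\mathbb E\Big[d\big(G(U),G(U')\big)\,d\big(G(\tilde U),G(\tilde U')\big)\Big].\tag{3}$$
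Sampling $i$ uniformly gives the estimator mentioned in Section 2.

**Proof of Corollary 1.** Let $\eta=1/(8n^3N^2)$. The distribution $\mu'$ has full support and satisfies
$$\mu'(x)/\mu'(y)\le\eta^{-|x\oplus y|},\qquad\mathrm{TV}(\mu,\mu')\le n\eta .$$
Let $p'$, $G'$ and $\mathcal E'$ be its conditionals, completion map and sensitivity. For every prefix $v$,
$$\mu(v)\,|p(v)-p'(v)|\le|\mu(v1)-\mu'(v1)|+|\mu(v)-\mu'(v)| .$$
Summed over all prefixes of one length, the right side is at most $4n\eta$. Considering the first coordinate at which the two generators disagree gives $\Pr[G(U)\ne G'(U)]\le4n^2\eta$. Each summand of (3) involves four runs and a product bounded by $N^2$. Therefore
$$\mathcal E'\le\mathcal E+\tfrac12\,n\cdot N^2\cdot16n^2\eta=\mathcal E+1 .$$

Apply Theorem 1 to $\mu'$ with $\delta=1$ and $u=\log N$. Then $T=O(\mathcal E+1)$, and every attack on at most $r$ bits has cost $O(r\log(2nN))$. The prefactor in (1) has expectation at most $71$. The failure event adds at most $Ne^{-u}=1$ to the expected number of changed predictions. Passing from $\mu'$ to $\mu$ adds at most $Nn\eta\le1$.

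This proves the bound on average over $\omega$. For a deterministic map, fix a seed for which the failure probability over $X\sim\mu'$ is at most $1/N$. The failure event does not depend on $r$, so this seed works for all budgets. $\square$

**Proof of Corollary 2.** Let $\Delta_i$ be the distance $d$ between the two inputs obtained from $X$ by setting bit $i$ to $0$ and to $1$. By independence, $a(X_{<i})=\mathbb E[\Delta_i\mid X_{<i}]$, and $\Delta_i$ is independent of $X_i$. Jensen's inequality and $\sigma^2(X_{<i})\le\Pr[X_i=1]$ give
$$\mathcal E\le\sum_i\Pr[X_i=1]\,\mathbb E\Delta_i^2=\mathbb E\sum_iX_i\Delta_i^2=m\beta^2 .$$
The distribution $\mu'$ is again a product with known probabilities, so its conditionals are available. Now apply Corollary 1. $\square$

**Proof of Corollary 3.** Let $\pi_\nu$ and $\pi_\mu\le e^{-u}$ be the probabilities that (1) fails for some $y$, when $X$ has law $\nu$ and $\mu$ respectively. The seed has the same law in both cases. Data processing gives
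$$\mathrm{KL}(\nu\|\mu)\ge\pi_\nu\log(1/\pi_\mu)-\log2\ge\pi_\nu u-\log2.\qquad\square$$

## D Tightness

### D.1 A keyed gadget

Fix integers $L,t\ge1$ and a key $\kappa\in\{-1,1\}^L$. The gadget has $L$ groups of $32t^2$ independent *data bits*. Each bit of group $j$ equals one with probability $\frac12+\frac{\kappa_j}{32t}$. Let $C_j$ be the number of ones in that group.

The gadget outputs each integer $C_j+(1-\kappa_j)t$ in unary, using $32t^2+2t$ binary labels. The number of labels that differ between two such outputs is the absolute difference of the integers. In the constructions below, the key is generated before the data bits. We need three facts.

**(G1) The data bits contribute at most $8Lt^2$ to $\mathcal E$.** Each of the $32Lt^2$ bits has influence $1$ and variance at most $1/4$.

**(G2) With shared uniforms, any two keys give outputs at expected distance at most $L\sqrt{2t}$.** Consider a group in which the keys differ. The difference of the two counts is $\mathrm{Bin}(32t^2,1/(16t))$. Its mean $2t$ is cancelled by the offsets, and its variance is at most $2t$.

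**(G3) If the key is uniform, any predictor that sees only the data bits errs on at least $Lt/2$ labels in expectation.** For $\epsilon=1/(32t)$,
$$\mathrm{KL}\big(\mathrm{Bern}(\tfrac12+\epsilon)\,\big\|\,\mathrm{Bern}(\tfrac12-\epsilon)\big)=2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2 .$$
So the two laws of a group have divergence at most $1/2$ in either direction. By Pinsker's inequality, their total variation distance is at most $1/2$. For given data bits, the two possible outputs of the group are at distance $2t$. By the triangle inequality, the expected error on the group is at least $\frac12\cdot2t\cdot(1-\frac12)=t/2$. The other groups are independent of this one and do not help.

### D.2 Proof of Theorem 2(a)

Take $t=L$. A block consists of $2^L$ bits that encode a uniform key in one-hot form, followed by the gadget for that key. The input consists of $r$ independent blocks. The classifier outputs the gadget labels, and is arbitrary on invalid encodings. It has $N=rL(32L^2+2L)\le34rL^3$ outputs.

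Consider a one-hot position whose prefix has positive probability and $\sigma^2>0$. Both continuations lead to valid inputs, and they affect only their own block. By (G2), the squared influence is at most $2L^3$. Over the one-hot positions of a block, $\sum\mathbb E\sigma^2\le\sum\mathbb Ep=1$. Together with (G1), this gives $\mathcal E\le10rL^3$.

The adversary deletes the single one in each of the $r$ encodings. By (G3), every classifier then errs on at least $rL^2/2$ labels in expectation. Since $\mathcal E+1\le11rL^3$ and $\log(n/r)\le4L$,
$$\sqrt{(\mathcal E+1)\,r\log(n/r)}\le\sqrt{44}\,rL^2\le7rL^2.\qquad\square$$

### D.3 Proof of Theorem 2(b)

The idea of hiding recoverable information behind a hard search is in the spirit of Bubeck et al. (2019).

Take $t=rL$ and a function $J:\{0,1\}^r\to\{-1,1\}^L$. The input is a uniform $r$-bit address $\iota$, followed by the gadget with key $J(\iota)$. This distribution has full support. The classifier outputs the gadget labels, so $N\le34r^2L^3\le2n$. By (G1) and (G2), for every $J$,
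$$\mathcal E+1\le8Lt^2+\frac r4\cdot2L^2t+1\le10Lt^2 .$$

The attack sets the address to zero. Let $P$ and $P_0$ be the laws of the data bits under the keys $J(\iota)$ and $J(0)$. Given $\iota$, the expected likelihood drop is
$$\mathbb E_P\log^+\frac P{P_0}=\mathrm{KL}(P\|P_0)+\mathbb E_P\log^+\frac{P_0}P\le\frac L2+1 .$$
Here we used the divergence bound from (G3) and $\log^+s\le s$.

Now draw a function $J_0$, an address $\iota$ and a key $\kappa$, all uniformly and independently. Generate the data bits from $\kappa$. Let $J$ agree with $J_0$, except that $J(\iota)=\kappa$. Then $J$ is uniform and independent of $\iota$, and the input has the distribution associated with $J$.

Each call to $f$ or $p$ depends on the function at no more than one address. Run the algorithm on the attacked input with the oracles of $J_0$. By (G3), its expected error with respect to the true labels is at least $Lt/2$.

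This run and its error are independent of $\iota$, and the run touches at most $2^{r-1}$ addresses. Conditionally on the run and its error, it therefore misses $\iota$ with probability at least $1/2$. When it misses $\iota$, it coincides with the run that uses the oracles of $J$.

The expected error with the true oracles is thus at least $Lt/4$, on average over $J$. Some fixed $J$ achieves this, and
$$\frac{Lt}4\ge\frac1{13}\sqrt{10L^2t^2}\ge\frac1{13}\sqrt{(\mathcal E+1)L}.\qquad\square$$
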